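# A Stretched-Exponential Lower Bound for Branch-and-Cut on Sampled Chance-Constrained Assignment Problems

Claude

*Autonomous unpublished manuscript*

We study the size of branch-and-cut proofs for the chance-constrained assignment problem (CAP) and its distributionally robust version (DR-CAP) when the scenarios are sampled. The $n$ item weights are independent, with bounded moments and variances bounded below. The number of bins and the number of items per bin grow as powers of $n$, and the risk level $\varepsilon<1/2$ is fixed. Suppose that the capacity is at least the average load but lacks the usual normal safety margin. For any sufficiently large polynomial sample size, the model is then infeasible with high probability. We show that, with high probability, every branch-and-cut proof of this fact in the assignment and scenario variables has size $\exp(n^{\Omega(1)})$. The bound uses no complexity assumption. It allows general disjunctions, split cuts of any rank, quantile big-M strengthening, and all inequalities valid for up to $n^c$ scenario constraints at a time, for some $c>0$. It also holds for Wasserstein ambiguity sets on the sample, with radii up to a constant multiple of $n$. The main tool is a lower bound for monotone real circuits whose inputs are dense and only weakly pseudorandom.

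*Key words:* chance-constrained assignment, distributionally robust optimization, sample average approximation, branch-and-cut, general disjunctions, monotone circuits

## 1. Introduction

A chance-constrained assignment problem asks for a placement of $n$ items with random weights in $m$ bins, so that each bin overflows with probability at most $\varepsilon$. Wang, Li and Mehrotra (2021) use this model to plan operating rooms. Let $\mathcal I$, $\mathcal J$ and $\Omega$ index the items, the bins and $N$ scenarios, and let $\xi_i^\omega$ be the weight of item $i$ in scenario $\omega$. For identical bins with capacity $t$ and cardinality limit $\rho$, their model is

$$\text{(DR-CAP)}\qquad \min_{y\in\{0,1\}^{n\times m}}\ \sum_{i,j}c_{ij}y_{ij}\tag{1a}$$

$$\text{subject to}\quad \sum_j y_{ij}=1\quad\forall i\in\mathcal I,\qquad \sum_i y_{ij}\le\rho\quad\forall j\in\mathcal J,\tag{1b}$$

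$$\inf_{p\in\mathscr P}\sum_{\omega}p_\omega\,\mathbb 1\Big(\sum_i\xi_i^\omega y_{ij}\le t\Big)\ge1-\varepsilon\quad\forall j\in\mathcal J.\tag{1c}$$

Here $\mathscr P$ is a set of distributions on $\Omega$. The nominal model (CAP) has $\mathscr P=\{p^*\}$, where $p^*$ is uniform.

Wang et al. (2021) solve many instances by branch-and-cut. Most of their instances that appear to be infeasible, or nearly so, remain unsolved after ten hours, and they suggest that proving infeasibility may require large trees. We ask whether stronger cuts, better branching, more scenarios or an ambiguity set can remove this difficulty. NP-hardness does not settle the question, because it concerns worst-case data and these instances are sampled.

### 1.1. Cutting Planes for Chance Constraints with Random Coefficients

Luedtke and Ahmed (2008) showed that moderate samples suffice to approximate a chance constraint. Much subsequent work strengthens the resulting integer program. Luedtke (2014) derived cuts from single-scenario subproblems, Qiu et al. (2014) tightened big-M coefficients, and Xie and Ahmed (2018) studied quantile cuts. For binary decisions, Song et al. (2014) and Wang et al. (2021) developed lifted cover inequalities.

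### 1.2. Lower Bounds for Branch-and-Cut

Pudlák (1997) obtained lower bounds for cutting-plane proofs from monotone real circuits. Hrubeš and Pudlák (2017) and Fleming et al. (2017) extended the method to random formulas of logarithmic width. For general disjunctions, Dey et al. (2023) gave exponential bounds on instances with exponentially many constraints. The closest work to ours is that of Gläser and Pfetsch (2023). They converted general branch-and-bound trees into monotone real circuits, and deduced stretched-exponential bounds for clique-coloring programs and random formulas of logarithmic width.

### 1.3. Monotone Circuits

The circuit bounds used in these works descend from the approximation method of Razborov (1985). They exploit inputs on which any given coordinate rarely witnesses a violation. Recent work derandomizes the sunflower bounds behind that method (Cavalar et al. 2026, Sheshadri 2026).

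Our model presents two obstacles. For fixed $\varepsilon$, a typical candidate solution violates a constant fraction of the scenario constraints. Also, $N$ may be far larger than $n$, so the scenario loads satisfy many linear relations.

### 1.4. Contributions of This Paper

Assumption 1 below requires independent weights, polynomially growing $m$ and $\rho$, polynomial $N$, and an ambiguity set within a fixed total variation distance $\kappa<\varepsilon$ of $p^*$. Under it we obtain the following results.

- If the capacity is at least the average load, then with high probability branch-and-cut in the variables of Section 2 cannot prove infeasibility in fewer than $\exp(n^c)$ steps (Theorem 1). This holds even when every assignment has a bin that overflows in 49% of the scenarios.
- The bound covers the cut families of Wang et al. (2021), all split cuts and all general disjunctions (Proposition 1). It also covers their Wasserstein set for an explicit range of radii (Corollary 1).
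- If the capacity is smaller than the average load by a fraction of order $\sqrt\varepsilon$, single-scenario cuts prove infeasibility at the root (Proposition 2).

The proof rests on a general circuit lower bound (Theorem 2). That bound allows any constant input density below $1/2$, and needs only polynomial decay of the low-order correlations.

### 1.5. Organization

Section 2 defines the class of proofs, and Section 3 states the main results. Section 4 reduces them to the circuit bound, which is proved in Section 5. Section 6 concludes. Appendices A and B contain the remaining proofs.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$. We write $\Phi$ for the standard normal distribution function.

## 2. Model Reformulation and Branch-and-Cut Proofs

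### 2.1. Binary Reformulation

Let $\mathcal Y$ be the set of binary $y$ that satisfy (1b), and let

$$\mathcal Z=\Big\{z\in\{0,1\}^{m\times N}:\ \inf_{p\in\mathscr P}\sum_\omega p_\omega z_{j\omega}\ge1-\varepsilon\ \ \forall j\Big\}.$$

Model (1) is feasible exactly when some $x=(y,z)\in\mathcal Y\times\mathcal Z$ satisfies, for all $(j,\omega)$,

$$z_{j\omega}=1\ \Longrightarrow\ \sum_i\xi_i^\omega y_{ij}\le t.\tag{2}$$

For $K\subseteq\mathcal J\times\Omega$, let $\mathcal X_K$ be the set of points of $\mathcal Y\times\mathcal Z$ that satisfy (2) for all $(j,\omega)\in K$. Define

$$\mathcal R_k=\bigcap_{|K|\le k}\operatorname{conv}(\mathcal X_K).$$

This polytope satisfies every probability cut, and every inequality that is valid for $k$ scenario constraints at a time. We give it to the algorithm at no cost.

### 2.2. Proofs and Cuts

**Definition 1.** A *$k$-proof* is a finite binary tree. Each internal node branches on a disjunction $\pi^\top x\le\pi_0$ or $\pi^\top x\ge\pi_0+1$, with arbitrary integer coefficients. At each leaf, no point of $\mathcal R_k$ satisfies all the inequalities on the path from the root. The *size* of the proof is its number of leaves.

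Cuts fit into this definition. To add an integer inequality $a^\top x\le a_0$ at a node, branch on it and refute the side $a^\top x\ge a_0+1$. The number of leaves used for that side is the *cost* of the cut. A cut introduced in several subtrees is paid for in each. The next proposition is proved in Appendix A.1.

**Proposition 1.** *For $k\ge1$, the following integer cuts have the stated costs.*

*(a) A split cut for the relaxation at the node costs at most $2$.*

*(b) Suppose that $\sup_{p\in\mathscr P}p(\Omega')>\varepsilon$, and that $a^\top y\le a_0$ holds for each $y\in\mathcal Y$ whose bin $j$ fits in at least one scenario of $\Omega'$. This quantile cut costs at most $N+1$.*

*(c) Suppose that a cut is obtained by sequentially lifting $\ell$ binary variables. If the seed inequality and each lifting step are justified by a rounded-down linear programming bound over the relaxation at the node, the cut costs at most $\ell+1$.*

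*Remark 1.* Part (a) includes Gomory and mixed-integer rounding cuts. Part (b) includes the cut that forbids an item set violating (1c). The strengthened big-M rows and lifted cover inequalities of Wang et al. (2021) follow from $\mathcal R_1$ by one quantile cut and one lifting step on $z_{j\omega}$. Their global lifted cover inequalities fall under (c), because a linear program over $\mathcal R_1$ is at least as strong as a single-scenario knapsack bound. Hence a branch-and-cut run that proves infeasibility with these cuts yields a $1$-proof with polynomial overhead.

## 3. Lower Bounds for (CAP) and (DR-CAP)

**Assumption 1.** Fix $\varepsilon\in(0,1/2)$, $\kappa\in[0,\varepsilon)$, $\alpha\in(0,1/2]$, $\sigma>0$, and finite constants $B_1,B_2,\dots$.

1. We have $n=m\rho$ with $\rho$ even and $m,\rho\ge n^\alpha$. The sample size satisfies $\rho\le N\le n^{1/\alpha}$.
2. The $\xi_i^\omega$ are independent nonnegative integers. Their laws may depend on $i$ and $n$, but not on $\omega$. Each has variance at least $\sigma^2$ and $w$-th moment at most $B_w$, for every $w$.
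3. The set $\mathscr P$ contains $p^*$. With high probability, $p(\Omega')\le p^*(\Omega')+\kappa$ for all $p\in\mathscr P$ and all $\Omega'\subseteq\Omega$.

For example, any fixed list of rounded log-normal surgery types satisfies the second condition. Let $\bar\mu$ and $\bar\sigma^2$ be the average mean and the average variance of the items. The average load of a bin is then $\rho\bar\mu$.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) There is a constant $c>0$ such that, if $t\ge\rho\bar\mu$, then with high probability no $k$-proof with $k\le n^c$ has size less than $\exp(n^c)$.*

*(b) Fix $\gamma\ge0$ and $\varepsilon_1<1-\Phi(\gamma)$. There is a constant $C$ such that, if $t\le\rho\bar\mu+\gamma\sigma\sqrt\rho$ and $N\ge C\rho\log n$, then with high probability every $y\in\mathcal Y$ has a bin that overflows in more than $\varepsilon_1N$ scenarios.*

*In particular, suppose that $0\le\gamma<\Phi^{-1}(1-\varepsilon)$, $N\ge C\rho\log n$, and*

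$$\rho\bar\mu\le t\le\rho\bar\mu+\gamma\sigma\sqrt\rho.\tag{3}$$

*Then with high probability model (1) is infeasible, and every $k$-proof with $k\le n^c$ has size at least $\exp(n^c)$.*

The proof is given in Section 4.3. For identically distributed weights of variance $\sigma^2$, the true chance constraint requires a safety margin of $(\Phi^{-1}(1-\varepsilon)+o(1))\sigma\sqrt\rho$. The theorem says that a small tree cannot certify that any margin is needed.

The next three results are proved in Appendix A.2. Let $\mathscr P_W$ be the set of distributions on the sample within $\ell_1$-Wasserstein distance $\eta$ of $p^*$. Put $\Delta=\mathbb E\|\xi^1-\xi^2\|_1$, which is of order $n$.

**Corollary 1.** *Under conditions 1 and 2 of Assumption 1, Theorem 1 holds for $\mathscr P_W$ whenever $\eta\le\kappa'\Delta$ for a fixed $\kappa'<\varepsilon$.*

Wang et al. (2021) guarantee feasibility by adding an unrestricted pseudo-bin. In that model, the obstacle appears as a lower bound that does not move.

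**Corollary 2.** *Add a pseudo-bin with cost $1$ per item, set all other costs to zero, and define $\mathcal R_k$ in the same way. Under the hypotheses of the last assertion of Theorem 1, the following holds with high probability. The optimal value is at least $1$, but every tree with fewer than $\exp(n^c)$ leaves has a leaf whose linear programming bound is $0$.*

For small $\varepsilon$, the capacity hypothesis in Theorem 1(a) is nearly necessary.

**Proposition 2.** *Under Assumption 1, if $t\le\rho(\bar\mu-2\sqrt{B_2\varepsilon})$, then $\mathcal R_1$ is empty with high probability.*

## 4. Reduction to Monotone Circuits

### 4.1. The Circuit Bound

Let $E$ be a set of size $M$. Under the measure $\mathbb P_q$, a subset of $E$ contains each element independently with probability $q$. The functions

$$\chi_I(X)=\prod_{e\in I}\frac{\mathbb 1(e\in X)-q}{\sqrt{q(1-q)}},\qquad I\subseteq E,$$

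form an orthonormal basis under $\mathbb P_q$.

**Definition 2.** A random set $S\subseteq E$ is *$(q,\delta)$-pseudorandom* if $|\mathbb E\chi_I(S)|\le M^{-\delta|I|}$ whenever $1\le|I|\le M^\delta$.

**Definition 3.** A *monotone real circuit* of length $R$ and width $k$ is a sequence $g_0\equiv0,g_1,\dots,g_R$ of real functions on $2^E$ with

$$g_v(X)=\varphi_v\big(g_{v'}(X),g_{v''}(X),X\cap K_v\big).$$

Here $v',v''<v$, $|K_v|\le k$, and $\varphi_v$ is nondecreasing in each argument.

**Theorem 2.** *For $q\in(0,1/2)$ and $\delta\in(0,1]$, there is a constant $c>0$ with the following property for all large $M$. Let $S$ and $T$ be $(q,\delta)$-pseudorandom. If a monotone real circuit of width at most $M^c$ satisfies*

$$\mathbb P\big(g_R(S)\ge1\big)\ge0.9\qquad\text{and}\qquad\mathbb P\big(g_R(E\setminus T)\le0\big)\ge0.9,$$

*then $R\ge\exp(M^c)$.*

### 4.2. Encoding Two Halves of an Assignment

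Put $h=\rho/2$ and $\varepsilon_0=(\varepsilon-\kappa)/2$. Sort the items by mean, and cut the list into $h$ consecutive classes of $2m$ items. Sort each class by variance, and deal its items alternately to a first half and a second half.

Let $\mathcal A$ be the set of assignments of the first half that give each bin one item from each class. Define $\mathcal B$ likewise for the second half. We call the $h$ items that such an assignment puts in one bin a *group*. For $A$ in either family, let

$$a_{j\omega}(A)=\frac{(\text{weight of group }j\text{ in scenario }\omega)-h\bar\mu}{\bar\sigma\sqrt h}.$$

For $B\in\mathcal B$, set $z_{j\omega}(B)=0$ if $\Phi(a_{j\omega}(B))\ge1-\varepsilon_0$, and $z_{j\omega}(B)=1$ otherwise. Let $\mathcal B'$ consist of the $B$ that have at most $2\varepsilon_0N$ zeros for each bin. By condition 3 of Assumption 1, every pair $(A,B)\in\mathcal A\times\mathcal B'$ defines a point $x(A,B)\in\mathcal Y\times\mathcal Z$. This point is the sum of a vector that depends only on $A$ and a vector that depends only on $B$.

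We next encode quantiles as sets. For $Y\subseteq\{1,\dots,r\}$, put $\operatorname{val}(Y)=\sum_{i\in Y}2^{-i}$. List these sets by increasing value, and give them consecutive subintervals of $[0,1)$ of lengths $q^{|Y|}(1-q)^{r-|Y|}$. Let $\psi(u)$ be the set whose interval contains $u$. For $q=1/2$ we have $\operatorname{val}(\psi(u))\ge u-2^{-r}$. We can therefore fix $r$, and then $q<1/2$ close to $1/2$, so that

$$\operatorname{val}(\psi(u))\ge u-\varepsilon_0/2\qquad\text{for all }u.\tag{4}$$

Let $E=\mathcal J\times\Omega\times\{1,\dots,r\}$. Define $S(A),T(B)\subseteq E$ by their parts in each block $(j,\omega)$:

$$S_{j\omega}(A)=\psi\big(\Phi(a_{j\omega}(A))\big),\qquad T_{j\omega}(B)=\psi\big((\Phi(a_{j\omega}(B))+\varepsilon_0)\bmod1\big).$$

The shift by $\varepsilon_0$ spends the risk allowance to bring the density $q$ below $1/2$. The following proposition is proved in Appendix A.3.

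**Proposition 3.** *Suppose that Assumption 1 holds and $t\ge\rho\bar\mu$.*

*(a) If $x(A,B)$ violates (2) at $(j,\omega)$, then $S(A)$ and $T(B)$ intersect in block $(j,\omega)$.*

*(b) There is a constant $\delta>0$ such that, with high probability over the sample, $|\mathcal B'|\ge0.9|\mathcal B|$ and both $S(A)$ and $T(B)$ are $(q,\delta)$-pseudorandom for uniform $A\in\mathcal A$ and $B\in\mathcal B$.*

### 4.3. From Trees to Circuits

The next result adapts the interpolation theorem of Gläser and Pfetsch (2023) to $\mathcal R_k$. A proof, based on their binary search idea, is given in Appendix A.4.

**Proposition 4.** *Suppose that $t\ge\rho\bar\mu$ and that $x(A,B)\in\mathcal Y\times\mathcal Z$ on $\mathcal A\times\mathcal B'$. A $k$-proof of size $L$ yields a monotone real circuit of width $rk$ and length $R\le n^{C}L^{C\log n}$. It satisfies $g_R(S(A))\ge1$ for all $A\in\mathcal A$, and $g_R(E\setminus T(B))\le0$ for all $B\in\mathcal B'$.*

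*Proof of Theorem 1.* (a) Let $c'$ be the constant of Theorem 2, and note that $M=rmN\ge n$. If $rk\le M^{c'}$, then Propositions 3 and 4 and Theorem 2 give

$$n^CL^{C\log n}\ge\exp(M^{c'}).$$

For large $n$, any $c<c'$ therefore works.

(b) Every $y\in\mathcal Y$ puts exactly $\rho$ items in each bin, and some bin has mean load at least $\rho\bar\mu$. By the Berry–Esseen theorem, any such item set overflows with probability at least $1-\Phi(\gamma)-o(1)$. By Hoeffding's inequality, it overflows in at most $\varepsilon_1N$ scenarios with probability at most $e^{-cN}$. A union bound over at most $n^\rho$ sets proves (b).

For the last assertion, take $\varepsilon_1=\varepsilon$ and use $p^*\in\mathscr P$. □

## 5. Proof of the Circuit Bound

A monotone function cannot be mostly large under $\mathbb P_q$ and mostly small under $\mathbb P_{1-q}$. To use this fact, we replace each gate by polynomials whose expectations barely change when the product measure is replaced by a pseudorandom one. The four lemmas below are proved in Appendix B. In this section $M$ is large.

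### 5.1. Regularizing a Gate

Take independent uniform variables $u_e\in[0,1]$, one for each $e\in E$. Let $\nu$ be the joint law of the nested sets

$$S=\{e:u_e\le q\},\qquad X=\{e:u_e\le1/2\},\qquad W=\{e:u_e\le1-q\}.$$

Friedgut and Regev (2018) proved a removal lemma for this coupling, with tower-type bounds. We need a version with labels and polynomial bounds.

**Lemma 1.** *There are constants $C_0\ge1$ and $c_0>0$, depending only on $q$, with the following property. Let $g:2^E\to\mathbb R$ be monotone, let $\mathcal S,\mathcal W\subseteq2^E$, and put*

$$\mathcal H=\{(S,W)\in\mathcal S\times\mathcal W:\ S\subseteq W,\ g(S)=g(W)\}.$$

*Then $\mathcal H$ can be made empty by deleting subfamilies $\mathcal S_0\subseteq\mathcal S$ and $\mathcal W_0\subseteq\mathcal W$ with*

$$\mathbb P_q(\mathcal S_0)+\mathbb P_{1-q}(\mathcal W_0)\le C_0\,\nu(\mathcal H)^{c_0}.$$

The *indicator vector* of a function $g$ on $2^E$ is $f=(\mathbb 1(g=\ell))_\ell$, where $\ell$ ranges over the values of $g$. We write $|\cdot|$ for the Euclidean norm, $\|f\|_p=(\mathbb E_q|f|^p)^{1/p}$, and $\hat f(I)=\mathbb E_q[f\chi_I]$. We call $g$ *$D$-regular* if

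$$\sum_I|I|^k|\hat f(I)|^2\le(kD)^{3k}\qquad\text{for all integers }k\ge1.\tag{5}$$

**Lemma 2.** *Let $D\ge\log M$ and let $g$ be monotone. There are monotone functions $g^+$ and $g^-$ such that $g^+$ and $T\mapsto g^-(E\setminus T)$ are $D$-regular, and*

$$\mathbb P_q(g^+<g)\le e^{-D},\qquad\mathbb P_{1-q}(g^->g)\le2e^{-D},\qquad\mathbb P_q(g^+\ne g^-)\le e^{-D}.$$

One-sided approximation between two densities appears, with constant error and with juntas as approximators, in Dinur and Friedgut (2009) and Lifshitz (2020).

### 5.2. Polynomial Surrogates

Let $\partial_ef(X)=f(X\cup\{e\})-f(X\setminus\{e\})$ and $\partial_J=\prod_{e\in J}\partial_e$. Put

$$\Gamma_j(f)=\Big\|\sum_{|J|=j}|\partial_Jf|\Big\|_{16},\qquad\beta=\delta/66.$$

A *surrogate* for $g$ is a real vector-valued polynomial $Q$ of degree at most $M^\beta$ such that

$$\|Q-f\|_{16}\le e^{-D},\qquad\Gamma_j(Q)\le M^{4\beta j}\quad\text{for all }j\ge1.$$

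**Lemma 3.** *There is a constant $c\in(0,\beta)$ such that, for $D=\lfloor M^c\rfloor$, every $D$-regular function has a surrogate.*

**Lemma 4.** *Let $F$ be a linear combination of terms $\Psi(Q_1,\dots,Q_w)$, with coefficients of total absolute value at most $4$. Suppose that in each term $w\le8$, the $Q_i$ are surrogates, and $\Psi$ is multilinear with $|\Psi(u_1,\dots,u_w)|\le\prod_i|u_i|$. If $S$ is $(q,\delta)$-pseudorandom, then*

$$|\mathbb EF(S)-\mathbb E_qF|\le M^{-\delta/9}\|F\|_2^{\delta/4}.$$

The route from Fourier tails to $\ell_1$ bounds, and from there to weakly correlated distributions, follows ideas of Tal (2017) and Raz and Tal (2019).

### 5.3. Proof of Theorem 2

Take $D$ from Lemma 3. Suppose that the circuit has width at most $D$ and length $R\le e^{\delta D/10}$. We derive a contradiction.

Set $g_0^\pm=0$. For $v=1,\dots,R$, obtain $g_v^\pm$ by applying Lemma 2 to the monotone function $\varphi_v(g_{v'}^-,g_{v''}^-,X\cap K_v)$. Then

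$$\mathbb P_q\big(g_v^+<\varphi_v(g_{v'}^+,g_{v''}^+,X\cap K_v)\big)\le3e^{-D},\tag{6}$$

$$\mathbb P_{1-q}\big(g_v^->\varphi_v(g_{v'}^-,g_{v''}^-,X\cap K_v)\big)\le2e^{-D}.\tag{7}$$

Let $Q_v$ be a surrogate for $g_v^+$, with $Q_0\equiv1$. The indicator vector $P_v$ of the map $X\mapsto X\cap K_v$ is its own surrogate, since it has degree at most $D$ and $\Gamma_j(P_v)\le(2D)^j$. Define

$$F_v=\sum_{\ell<\varphi_v(\ell',\ell'',Y)}Q_{v,\ell}^2\,Q_{v',\ell'}^2\,Q_{v'',\ell''}^2\,P_{v,Y}^2,\qquad G_v=(1-|Q_v|^2)^2.$$

The sum runs over all tuples $(\ell,\ell',\ell'',Y)$ that satisfy the displayed condition. By the Cauchy–Schwarz inequality, both polynomials have the form required in Lemma 4.

If each surrogate is replaced by its indicator vector, $F_v$ becomes the indicator of the event in (6), and $G_v$ becomes zero. Hölder's inequality therefore gives $\|F_v\|_2,\|G_v\|_2\le Ce^{-D/2}$. By Lemma 4,

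$$\mathbb E[F_v(S)+G_v(S)]\le Ce^{-\delta D/8}.$$

Both polynomials are nonnegative. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $F_v(S),G_v(S)\le0.01$ for all $v$.

On this event, we claim that for every $v$,

$$w_v:=\sum_{\ell\ge g_v(S)}Q_{v,\ell}(S)^2\ge0.8.$$

The claim is clear for $v=0$. Suppose that it holds for $v'$ and $v''$. If $\ell'\ge g_{v'}(S)$, $\ell''\ge g_{v''}(S)$ and $\ell<g_v(S)$, then monotonicity puts the tuple $(\ell,\ell',\ell'',S\cap K_v)$ in the sum defining $F_v$. Hence

$$0.64\,\big(|Q_v(S)|^2-w_v\big)\le0.01.$$

The bound on $G_v(S)$ gives $|Q_v(S)|^2\ge0.9$, and the claim follows.

Consequently, $F=\sum_{\ell\ge1}Q_{R,\ell}^2$ satisfies $\mathbb EF(S)\ge0.72-o(1)$. By Lemma 4, $\mathbb P_q(g_R^+\ge1)\ge0.72-o(1)$, and so $\mathbb P_q(g_R^-\ge1)\ge0.7$. Since $g_R^-$ is monotone and $q<1-q$, we obtain $\mathbb P_{1-q}(g_R^-\ge1)\ge0.7$.

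Now repeat the surrogate argument for the functions $T\mapsto g_v^-(E\setminus T)$, using (7) and reversing the order of the values. It gives $\mathbb P_{1-q}(g_R^-\le0)\ge0.7$, a contradiction. □

## 6. Concluding Remarks

Under Assumption 1, the difficulty of certifying infeasibility is typical of sampled instances throughout the range (3). It persists under all split cuts and general disjunctions, for every polynomial sample size covered by Theorem 1, and for the Wasserstein sets of Corollary 1. A method with short proofs on these instances must leave the class in Definition 1, for example by introducing new variables or semidefinite constraints.

The result has three limits. It is asymptotic and the exponent $c$ is small, so it does not predict running times for rooms with three to five surgeries. It treats individual chance constraints, and we have not proved it for a joint constraint over all bins. Finally, the capacities between Proposition 2 and Theorem 1(a) remain open.

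## References

Ahlswede, R., Gács, P., 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. Annals of Probability 4, 925–939.

Cavalar, B., Fabris, T. B., Mukhopadhyay, P., Srinivasan, S., Yehudayoff, A., 2026. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109.

Dey, S. S., Dubey, Y., Molinaro, M., 2023. Lower bounds on the size of general branch-and-bound trees. Mathematical Programming 198, 539–559.

Dinur, I., Friedgut, E., 2009. Intersecting families are essentially contained in juntas. Combinatorics, Probability and Computing 18, 107–122.

Fleming, N., Pankratov, D., Pitassi, T., Robere, R., 2017. Random CNFs are hard for cutting planes. arXiv:1703.02469.

Friedgut, E., Regev, O., 2018. Kneser graphs are like Swiss cheese. Discrete Analysis. arXiv:1702.04073.

Gläser, M., Pfetsch, M. E., 2023. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

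Håstad, J., 1986. Almost optimal lower bounds for small depth circuits. Proceedings of STOC.

Hrubeš, P., Pudlák, P., 2017. Random formulas, monotone circuits, and interpolation. Proceedings of FOCS.

Hrubeš, P., Pudlák, P., 2018. A note on monotone real circuits. Information Processing Letters 131, 15–19.

Léonard, C., 2017. On the convexity of the entropy along entropic interpolations. In: Measure Theory in Non-Smooth Spaces. De Gruyter.

Lifshitz, N., 2020. Hypergraph removal lemmas via robust sharp threshold theorems. Discrete Analysis. arXiv:1804.00328.

Luedtke, J., 2014. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. Mathematical Programming 146, 219–244.

Luedtke, J., Ahmed, S., 2008. A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization 19, 674–699.

Mendel, M., Naor, A., 2014. Nonlinear spectral calculus and super-expanders. Publications Mathématiques de l'IHÉS 119, 1–95.

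Pisier, G., 1982. Holomorphic semi-groups and the geometry of Banach spaces. Annals of Mathematics 115, 375–392.

Pudlák, P., 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. Journal of Symbolic Logic 62, 981–998.

Qiu, F., Ahmed, S., Dey, S. S., Wolsey, L. A., 2014. Covering linear programming with violations. INFORMS Journal on Computing 26, 531–546.

Raz, R., Tal, A., 2019. Oracle separation of BQP and PH. Proceedings of STOC.

Razborov, A. A., 1985. Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR 281, 798–801.

Rossman, B., 2014. The monotone complexity of k-clique on random graphs. SIAM Journal on Computing 43, 256–279.

Song, Y., Luedtke, J. R., Küçükyavuz, S., 2014. Chance-constrained binary packing problems. INFORMS Journal on Computing 26, 735–747.

Sheshadri, K., 2026. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.

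Tal, A., 2017. Tight bounds on the Fourier spectrum of AC⁰. Proceedings of CCC.

Wang, S., Li, J., Mehrotra, S., 2021. A solution approach to distributionally robust chance-constrained assignment problems. INFORMS Journal on Optimization.

Xie, W., Ahmed, S., 2018. On quantile cuts and their closure for chance constrained optimization problems. Mathematical Programming 172, 621–646.

## Appendix A: Proofs for Sections 2–4

### A.1. Proof of Proposition 1

In each case we work in the branch where the cut is violated by at least one.

(a) Branch on the split that generates the cut. Both children are empty.

(b) Branch on the variables $z_{j\omega}$, $\omega\in\Omega'$, continuing each time in the child $z_{j\omega}=0$. A child with $z_{j\omega}=1$ is empty, because the cut is valid on that face of $\operatorname{conv}(\mathcal X_{\{(j,\omega)\}})$. The final node violates a probability cut.

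(c) Branch on the lifted variables in the reverse of the lifting order. Continue each time in the child where the variable has the value at which it was initially fixed. In the other child, the cut coincides with the inequality produced at that lifting step, so the bound used in that step shows that the child is empty. The final node is empty by the bound for the seed. □

### A.2. Proofs of Corollaries 1 and 2 and Proposition 2

*Corollary 1.* The bounds on the variances and fourth moments give $\Delta\ge cn$. Each distance $\|\xi^\omega-\xi^{\omega'}\|_1$ with $\omega\ne\omega'$ is a sum of independent nonnegative variables with bounded second moments. For fixed $\lambda>0$, it is therefore less than $(1-\lambda)\Delta$ with probability at most $e^{-cn}$. With high probability this happens for no pair. A transport plan of cost $\eta$ then moves mass at most $\kappa'/(1-\lambda)$, which is less than $\varepsilon$ for small $\lambda$. Thus condition 3 holds. □

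*Corollary 2.* A solution of cost zero would be feasible for (1), so the optimum is at least $1$. The enlarged relaxation contains $\mathcal R_k\times\{0\}$. If no leaf had bound zero, setting the pseudo-bin variables to zero in every disjunction would give a $k$-proof of the same size. This contradicts Theorem 1. □

*Proposition 2.* Let $\tau=\frac12\sqrt{B_2/\varepsilon}$. Every point of $\mathcal R_1$ satisfies

$$\sum_i\min(\xi_i^\omega,\tau)\,y_{ij}\le t+\rho\tau(1-z_{j\omega}).$$

Average these inequalities over $j$ and $\omega$, and use (1b) and $p^*\in\mathscr P$. This gives

$$\frac{\rho}{nN}\sum_{i,\omega}\min(\xi_i^\omega,\tau)\le t+\rho\tau\varepsilon.$$

Since $(\xi-\tau)^+\le\xi^2/(4\tau)$, the left side is at least $\rho(\bar\mu-B_2/(4\tau)-o(1))$ with high probability. Hence $t\ge\rho(\bar\mu-\sqrt{B_2\varepsilon}-o(1))$, contrary to the hypothesis. □

### A.3. Proof of Proposition 3

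(a) Write $a=a_{j\omega}(A)$ and $a'=a_{j\omega}(B)$. A violation means that $\Phi(a')<1-\varepsilon_0$ and that the load exceeds $t\ge\rho\bar\mu$. Thus $a+a'>0$, so $\Phi(a)+\Phi(a')>1$. By (4),

$$\operatorname{val}(S_{j\omega})+\operatorname{val}(T_{j\omega})\ge\Phi(a)+\Phi(a')>1.$$

Two disjoint sets have total value less than one, so these sets intersect.

(b) We treat $S(A)$. The argument for $T(B)$ is identical.

*Step 1: typical groups.* The classes are consecutive in the order of the means, so every group has mean weight $h\bar\mu+O(1)$. For uniform $A$, the variance of a group's weight is a sum of $h$ independent bounded terms. By the alternate dealing, this sum has expectation $h\bar\sigma^2+O(h/m)$. The number of items shared by given groups of two independent assignments is binomial with parameters $h$ and $1/m$.

Fix an even integer $w$, and draw $A^1,\dots,A^w$ independently. By the Hoeffding and Chernoff bounds, the following hold except with probability $\exp(-cn^{\alpha/2})$:

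- every group has variance within $hn^{-\alpha/4}$ of $h\bar\sigma^2$;
- any two groups from different assignments share at most $hn^{-\alpha/2}$ items.

*Step 2: a moment bound.* Let $I\subseteq E$ meet exactly $b$ blocks, where $1\le b\le n^{\alpha/4}$. Then $\chi_I(S(A))$ is a product of $b$ factors. Each factor is a bounded step function of one $a_{j\omega}(A)$, with a bounded number of jumps. It has mean zero when its argument is standard normal, because $\psi$ maps a uniform variable to a $q$-random set.

Fix $A^1,\dots,A^w$ with the two properties in Step 1. Call a group *relevant* if its bin occurs in $I$. Let $U$ be the set of items that lie in relevant groups of at least two of the assignments. Each relevant group contains at most $whn^{-\alpha/4}$ items of $U$.

Condition on the weights of the items of $U$ in all scenarios. The $wb$ factors now depend on disjoint sets of the remaining weights, so they are independent.

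Consider one factor. Let $x$ be the centered weight of its items in $U$, divided by $\bar\sigma\sqrt h$. By the Berry–Esseen theorem, the conditional law of its argument is within $C(|x|+n^{-\alpha/4})$ of the standard normal law in Kolmogorov distance. The conditional mean of the factor obeys the same bound. The Marcinkiewicz–Zygmund inequality gives $(\mathbb E|x|^w)^{1/w}\le C_wn^{-\alpha/8}$.

Within one assignment, the $b$ conditional means are independent, because they involve different items or different scenarios. Hölder's inequality across the $w$ assignments therefore gives

$$\Big|\mathbb E_\xi\prod_{l=1}^w\chi_I(S(A^l))\Big|\le(C_wn^{-\alpha/8})^{wb}.$$

The exceptional assignments contribute at most $C^{wb}\exp(-cn^{\alpha/2})$, which is smaller. Averaging over the assignments, we obtain

$$\mathbb E_\xi\big(\mathbb E_A\chi_I(S(A))\big)^w\le2(C_wn^{-\alpha/8})^{wb}.$$

*Step 3: a union bound.* By Markov's inequality, $|\mathbb E_A\chi_I(S(A))|>n^{-\alpha b/16}$ has probability at most $2(C_wn^{-\alpha/16})^{wb}$. At most $(2^rmN)^b$ sets $I$ meet $b$ blocks. For a large enough constant $w$, the total failure probability is $o(1)$. Since $b\ge|I|/r$, pseudorandomness follows for any constant $\delta>0$ with $M^\delta\le n^{\alpha/(16r)}$.

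*Step 4: the set $\mathcal B'$.* Fix $B$ with the variance property in Step 1. For each $j$, the events $z_{j\omega}(B)=0$ are independent over $\omega$, and each has probability $\varepsilon_0+o(1)$. Thus $B\notin\mathcal B'$ has probability at most $me^{-cN}=o(1)$. By Markov's inequality, $|\mathcal B'|\ge0.9|\mathcal B|$ with high probability. □

### A.4. Proof of Proposition 4

A *triangle* is a subset of $\mathcal A\times\mathcal B'$ of the form $\{u(A)>v(B)\}$, where $u$ and $v$ take values in a totally ordered set. Since $x(A,B)$ is additive, the pairs that violate a given linear inequality form a triangle. Replacing values by their ranks, we may take $u$ and $v$ to be nonnegative $b$-bit integers, where $b=\lceil\log_2(|\mathcal A|+|\mathcal B|)\rceil\le n^2$.

Let $\mathcal G$ be a family of subsets of $\mathcal A\times\mathcal B'$. A *derivation* from $\mathcal G$ is a sequence of triangles $H_0=\emptyset,H_1,\dots,H_R$ with the following property. Each $H_i$, $i\ge1$, lies in the union of an earlier triangle and one further set, which is either an earlier triangle or a member of $\mathcal G$.

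*Step 1: a deduction rule.* Let $H=\{u>v\}$ be a triangle. Suppose that the full set $\mathcal A\times\mathcal B'$ has a derivation of length $R$ from $\mathcal G\cup\{H^c\}$. We claim that $H$ has a derivation of length $bR$ from $\mathcal G$.

Let $H^{(l)}$ be the set where the first $l$ bits of $u$, read as an integer, exceed those of $v$. Then $H^{(0)}=\emptyset$ and $H^{(b)}=H$. On $D_l=H^{(l)}\setminus H^{(l-1)}$, the first $l-1$ bits agree, bit $l$ of $u$ is $1$, and bit $l$ of $v$ is $0$.

For $H_i=\{u_i>v_i\}$, the set

$$H_{l,i}=H^{(l-1)}\cup(D_l\cap H_i)$$

is a triangle. To see this, compare the first $l-1$ bits of $u$ and $v$, and break ties by comparing $u_i$ with $v_i$. In the tie-break, replace $u_i(A)$ by $-\infty$ if bit $l$ of $u(A)$ is $0$, and replace $v_i(B)$ by $+\infty$ if bit $l$ of $v(B)$ is $1$.

Each step of the given derivation remains valid for the sets $H_{l,i}$. The set $H^c$ is no longer needed, because it is disjoint from $D_l$. Since $H_{l,0}=H^{(l-1)}$ and $H_{l,R}=H^{(l)}$, concatenating over $l=1,\dots,b$ proves the claim.

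*Step 2: induction on the tree.* Call a set *elementary* if it has the form $\{S(A)\cap T(B)\cap K\ne\emptyset\}$ with $K\subseteq E$ and $|K|\le rk$. By Proposition 3(a), the violation set of each inequality defining $\mathcal R_k$ lies in an elementary set.

Put $d=nm+mN+1$ and $\theta=\log_2(b+1)$. Consider a node whose subtree has $L$ leaves. We claim that the full set has a derivation of length at most $dL^\theta$ from the elementary sets and the violation sets of the node's path inequalities.

At a leaf, Farkas' lemma gives a nonnegative combination of at most $d$ inequalities that reads $0\le-1$. The violation sets of its partial sums form the required derivation.

At an internal node, the two branching inequalities have complementary violation sets, because each $x(A,B)$ is integral. Let the two subtrees have $L_1\le L_2$ leaves. Apply Step 1 to the derivation for the smaller subtree, and then append the derivation for the larger one. The total length is at most

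$$d\,(bL_1^\theta+L_2^\theta)\le d\,(L_1+L_2)^\theta.$$

This inequality is an equality at $L_2=L_1$, and its right side grows faster in $L_2$. The claim follows. At the root, only elementary sets are used.

*Step 3: the circuit.* This step follows Hrubeš and Pudlák (2018). Write $H_i=\{u_i>v_i\}$ with nonnegative values. Take $u_0=v_0=0$, and $u_R=1$, $v_R=0$ for the full set. Each $H_i$ lies in the union of earlier triangles $H_{i'}$, $H_{i''}$ and the elementary set of some $K_i$, where any of these may be empty. Define

$$\varphi_i(\ell',\ell'',Y)=\max\{u_i(A):\ u_{i'}(A)\le\ell',\ u_{i''}(A)\le\ell'',\ S(A)\cap K_i\subseteq Y\},$$

with $\max\emptyset=0$. This function is nondecreasing, and induction gives $g_i(S(A))\ge u_i(A)$.

Induction also gives $g_i(E\setminus T(B))\le v_i(B)$. Indeed, for every $A$ admitted in the maximum, the pair $(A,B)$ avoids all three covering sets. It therefore avoids $H_i$, so $u_i(A)\le v_i(B)$. Taking $i=R$ completes the proof. □

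## Appendix B: Proofs for Section 5

### B.1. Proof of Lemma 1

The argument is suggested by the convexity of entropy along entropic interpolations (Léonard 2017).

*Step 1: a contraction.* Put $x_0=(1-2q)/(1-q)$, and let $\mathrm{kl}$ denote binary relative entropy. By the log-sum inequality, the ratio $\mathrm{kl}(x/2\,\|\,x_0/2)/\mathrm{kl}(x\,\|\,x_0)$ is strictly less than $1/2$ for $x\ne x_0$. Its limit at $x_0$ is $(1-x_0)/(2-x_0)<1/2$. By compactness, the ratio is at most some $\lambda<1/2$ on $[0,1]$.

Let $Y$ be a random binary vector, and obtain $Y'$ by keeping each of its ones independently with probability $1/2$. The relative entropy of $Y'$ from $\mathbb P_{x_0/2}$ is at most $\lambda$ times that of $Y$ from $\mathbb P_{x_0}$. To see this, expand both by the chain rule. By convexity, conditioning the $i$-th term for $Y'$ on $Y_{<i}$ in place of $Y'_{<i}$ can only increase it. Then apply the one-bit bound.

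*Step 2: one marginal has large relative entropy.* We may assume that $\nu(\mathcal H)=e^{-L}$ with $0<L<\infty$. Let $\pi$ be $\nu$ conditioned on $\mathcal H$. Write $\mathrm{KL}(\cdot)$ for the relative entropy of a marginal of $\pi$ from the same marginal of $\nu$.

Under $\nu$, the sets $S$ and $W$ are independent given $X$. By monotonicity, the indicator of $\mathcal H$ factors as

$$\mathbb 1\big(S\in\mathcal S,\ g(S)=g(X)\big)\cdot\mathbb 1\big(W\in\mathcal W,\ g(W)=g(X)\big).$$

So $S$ and $W$ are also independent given $X$ under $\pi$. Hence

$$L=\mathrm{KL}(S,X)+\mathrm{KL}(X,W)-\mathrm{KL}(X).$$

Under both measures, $X\setminus S$ keeps each element of $W\setminus S$ with probability $1/2$. Under $\nu$ and given $S$, the set $W\setminus S$ is an $x_0$-random subset of $E\setminus S$. Step 1, applied conditionally on $S$, gives $\mathrm{KL}(S,X)\le\mathrm{KL}(S)+\lambda L$. Symmetrically, $\mathrm{KL}(X,W)\le\mathrm{KL}(W)+\lambda L$. With $c_0=(1-2\lambda)/4$, we obtain

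$$\mathrm{KL}(S)+\mathrm{KL}(W)\ge4c_0L.$$

*Step 3: deletion.* Suppose that $\mathrm{KL}(S)\ge2c_0L$; the other case is symmetric. Let $\mathcal S_1$ be the family on which the density of $S$ under $\pi$, relative to $\mathbb P_q$, is at least $e^{c_0L}$. Then $\mathbb P_q(\mathcal S_1)\le\nu(\mathcal H)^{c_0}$. The density never exceeds $e^L$, so

$$2c_0L\le c_0L+L\,\pi(S\in\mathcal S_1).$$

Deleting $\mathcal S_1$ therefore multiplies $\nu(\mathcal H)$ by at most $1-c_0$. Repeat until $\mathcal H$ is empty. The deleted measures sum to at most $\nu(\mathcal H)^{c_0}\sum_{i\ge0}(1-c_0)^{ic_0}$. □

### B.2. Proof of Lemma 2

We use two published results.

- *Hypercontractivity* (Ahlswede and Gács 1976). The one-coordinate law of $(S,W)$ is indecomposable. Hence there is $c>0$ with $\nu(\mathcal S\times\mathcal W)\le\mathbb P_q(\mathcal S)^{1/2+c}\,\mathbb P_{1-q}(\mathcal W)^{1/2}$ for all families $\mathcal S$ and $\mathcal W$.
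- *Robust sunflowers* (Rossman 2014). For each $p\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge1$, and consider a family of more than $(CjK)^j$ sets of size $j$. Some member has a proper subset $Y_0$ such that the union of $Y_0$ with a $p$-random set contains a member with probability at least $1-e^{-K}$.

*Step 1: reduction to few values.* Let $y=e^{-CD}$, with $C$ large. Choose a set $\Theta$ of at most $2+1/y$ values of $g$, including the least and the greatest, so that each open gap between consecutive members has $\mathbb P_q$-probability at most $y$. By hypercontractivity and the Cauchy–Schwarz inequality, $g(S)$ and $g(W)$ lie in the same open gap with $\nu$-probability at most $y^c$.

Apply Lemma 1 to the monotone function that records which gap, or which member of $\Theta$, contains the value of $g$. Take $\mathcal S=\mathcal W=\{g\notin\Theta\}$. We obtain families $\mathcal S_0$ and $\mathcal W_0$ of total measure at most $e^{-D}$. If $S\subseteq W$, $S\notin\mathcal S_0$ and $W\notin\mathcal W_0$, then the interval $[g(S),g(W)]$ contains a member of $\Theta$.

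Let $\lfloor\cdot\rfloor_\Theta$ round down to $\Theta$, and put

$$g^0(X)=\min\{\lfloor g(W)\rfloor_\Theta:\ X\subseteq W,\ W\notin\mathcal W_0\}.$$

An empty minimum is taken to be $\max\Theta$. The function $g^0$ is monotone and has at most $\Lambda=|\Theta|\le e^{CD}$ values. It satisfies $g^0\ge g$ outside $\mathcal S_0$, and $g^0\le g$ outside $\mathcal W_0$.

*Step 2: stability at all scales.* The *stability* of $S$ for a monotone function $g'$ is $\nu(g'(W)=g'(S)\mid S)$. We construct a monotone $g^+\ge g^0$ with values in $\Theta$ such that $\mathbb P_{1-q}(g^+\ne g^0)\le e^{-D}$ and

$$\mathbb P_q(\text{stability}\le y)\le2\Lambda e^DC_0\,y^{c_0}\qquad\text{for all }y>0.\tag{8}$$

For a family $\mathcal W$, define $g_{\mathcal W}(X)=\min\{g^0(W):X\subseteq W\in\mathcal W\}$, with the same convention for an empty minimum. This function is monotone, is at least $g^0$, and equals $g^0$ on $\mathcal W$. Start with $\mathcal W=2^E$.

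Suppose that (8) fails for $g_{\mathcal W}$ at some $y$, necessarily less than one. Let $\mathcal S$ be the family of sets with stability at most $y$. No member of $\mathcal S$ has the value $\max\Theta$, since such a set has stability one. Apply Lemma 1 to $g_{\mathcal W}$, $\mathcal S$ and $\mathcal W$, for which $\nu(\mathcal H)\le y$. It gives families $\mathcal S_1$ and $\mathcal W_1$ of total measure at most $\mathbb P_q(\mathcal S)/(2\Lambda e^D)$.

Remove $\mathcal W_1$ from $\mathcal W$. The function $g_{\mathcal W}$ decreases nowhere, and it strictly increases on $\mathcal S\setminus\mathcal S_1$. The $\mathbb P_q$-expected rank of its value in $\Theta$ thus rises by at least $\mathbb P_q(\mathcal S)/2$. The measure removed from $\mathcal W$ is at most $1/(\Lambda e^D)$ times this rise.

The process terminates because the cube is finite. The total rise is at most $\Lambda$, so the total measure removed is at most $e^{-D}$. Let $g^+$ be the final function.

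*Step 3: stability implies regularity.* The counting here is in the style of the switching lemma (Håstad 1986). Let $f$ be the indicator vector of $g^+$, and fix $k\ge1$. Call a set *bad* if its stability is at most $e^{-K}$, where $K=C(D+k\log M)$. For large $C$, (8) shows that the bad sets have measure at most $(q/M)^k$.

By Parseval's identity and $|\partial_Jf|\le2^{|J|}$,

$$\sum_I\binom{|I|}{k}|\hat f(I)|^2=(q(1-q))^k\sum_{|J|=k}\mathbb E_q|\partial_Jf|^2\le\sum_{|J|=k}\mathbb P_q(\partial_Jf\ne0).\tag{9}$$

For a given $J$, the subcube obtained by varying the coordinates in $J$ contains a bad set with probability at most $q^{-k}(q/M)^k$. Such subcubes contribute at most $1$ to (9).

Let $n_i$ be the maximum over $X$ of the number of sets $J$ of size $i$, disjoint from $X$, such that $\partial_Jf(X)\ne0$ and no set between $X$ and $X\cup J$ is bad. The remaining contribution to (9) is at most $(1-q)^{-k}n_k$. Clearly $n_0\le1$.

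For $i\ge1$, each such $J$ contains a minimal set $Y$ with $g^+(X\cup Y)>g^+(X)$. For a given $X$, at most $(CjK)^j$ sets $Y$ of size $j$ arise in this way. Otherwise, the sunflower theorem with $p=x_0$ gives a proper subset $Y_0$ of one of them. By minimality, $g^+(X\cup Y_0)=g^+(X)$. The sunflower property then makes $X\cup Y_0$ bad, a contradiction.

The derivative $\partial_Jf(X)$ is a signed sum of the $2^j$ vectors $\partial_{J\setminus Y}f(X\cup Y')$ with $Y'\subseteq Y$. One of these must be nonzero. Therefore

$$n_i\le\sum_{j=1}^i(2CkK)^j\,n_{i-j}\qquad\text{for }1\le i\le k.$$

Induction gives $n_k\le(4CkK)^k$. Finally, $|I|^k\le k^k\big(1+\binom{|I|}{k}\big)$ and $K\le CkD$. The left side of (5) is thus at most $(Ck^3D)^k$, which is at most $(kD)^{3k}$ for large $M$.

*Step 4: the second function.* Apply Steps 2 and 3 to the monotone function $T\mapsto-g^+(E\setminus T)$, and transform back. This gives a monotone $g^-\le g^+$ with the required regularity and with $\mathbb P_q(g^-\ne g^+)\le e^{-D}$. The other two error bounds follow from Steps 1 and 2. □

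### B.3. Proof of Lemma 3

For complex $\zeta$, let $U_\zeta$ be the operator that multiplies $\hat f(I)$ by $\zeta^{|I|}$. Put $d=\lfloor M^{\beta/20}\rfloor$ and $s=1/(1-\beta)$. We use the elementary bound $\|\partial_Jf\|_p\le C^{|J|}\|f\|_p$.

*Step 1: a contraction with low-degree range.* We use complex values of $\zeta$, as in Pisier (1982) and Mendel and Naor (2014).

On one coordinate, $U_\zeta$ is a contraction from $L_s$ to $L_{32}$ whenever $|\zeta|\le\zeta_0$, for some constant $\zeta_0\in(0,1)$. To see this, factor it as $U_{\sqrt{|\zeta|}}\,U_{\zeta/|\zeta|}\,U_{\sqrt{|\zeta|}}$. The middle factor is an isometry of $L_2$, and real hypercontractivity applies to the outer factors.

For $(p,a)=(16,s)$ or $(32,2)$, and any vector-valued function $u$ of one coordinate, Minkowski's inequality now gives

$$\|U_\zeta u\|_{L_p(\ell_a)}\le\|U_\zeta u\|_{\ell_a(L_p)}\le\|u\|_{\ell_a(L_a)}\le\|u\|_{L_p(\ell_a)}.$$

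On one coordinate, $U_\zeta$ is affine in $\zeta$. This bound therefore holds for all $\zeta$ in the convex hull $\mathcal D$ of the point $1$ and the disc $|\zeta|\le\zeta_0$. Applying it to one coordinate at a time extends it to the whole cube.

Let $\zeta(u)=1-(1-u)^\theta$ for complex $|u|\le1$, where $\theta\in(0,1)$. Then $|1-\zeta(u)|\le2^\theta$ and $|\arg(1-\zeta(u))|\le\pi\theta/2$. We fix $\theta$ so small that these bounds force $\zeta(u)\in\mathcal D$. The Taylor coefficients of $\zeta(u)$ are nonnegative and sum to one, and the constant term is zero. So $\zeta(u)$ is the generating function of a positive integer random variable $Y$.

Draw $u$ on the unit circle from the Fejér density, for which $\mathbb Eu^l=(1-l/d)^+$ when $l\ge0$. Put $V=\mathbb E\,U_{\zeta(u)}$. This operator is a contraction on $L_{16}(\ell_s)$ and on $L_{32}(\ell_2)$. It multiplies the part of degree $i$ by

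$$v_i=\mathbb E\big(1-(Y_1+\dots+Y_i)/d\big)^+,$$

where the $Y_l$ are independent copies of $Y$. Thus $v_i=0$ for $i\ge d$. Since $\min(1,x)\le2(1-e^{-x})$,

$$0\le1-v_i\le2\big(1-\zeta(e^{-1/d})^i\big)\le2i\,d^{-\theta}.$$

Set $D=\lfloor M^{\theta\beta/160}\rfloor$, so that $D\le d$ and $D^8\le2d^\theta$. Let $f$ be the indicator vector of a $D$-regular function. If an operator $V'$ has multipliers satisfying $0\le1-v_i'\le\lambda i$, then (5) gives

$$\|(\mathrm{Id}-V')^rf\|_2\le\big(\lambda(2rD)^3\big)^r\qquad\text{for every integer }r\ge1.\tag{10}$$

*Step 2: derivatives of $f$.* We claim that

$$\Big\|\sum_{|J|=j}|\partial_Jf|^2\Big\|_{16}\le M^{2\beta j}\qquad\text{for }1\le j\le d.\tag{11}$$

Take $\lambda=M^{-\beta}$ and $r=\lceil64j/\beta\rceil$. Put $f_1=(\mathrm{Id}-U_{1-\lambda})^rf$. Expanding the power gives $f=f_1+U_{1-\lambda}f_2$, with $|f_1|,|f_2|\le2^r\le C^j$ pointwise.

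By (10), $\|f_1\|_2\le M^{-\beta r/2}\le M^{-32j}$. Together with the pointwise bound, this gives $\|f_1\|_{32}\le C^jM^{-2j}$. Hence $\sum_{|J|=j}\|\partial_Jf_1\|_{32}\le1$.

The value $U_{1-\lambda}f_2(X)$ equals $\mathbb Ef_2(X')$, where $X'$ contains each $e$ independently with probability $p_e=(1-\lambda)\mathbb 1(e\in X)+\lambda q$. Its derivatives are

$$\partial_JU_{1-\lambda}f_2(X)=(1-\lambda)^{j}\,\mathbb E\Big[f_2(X')\prod_{e\in J}\frac{\mathbb 1(e\in X')-p_e}{p_e(1-p_e)}\Big].$$

Since $p_e(1-p_e)\ge\lambda q/2$, Bessel's inequality gives

$$\sum_{|J|=j}|\partial_JU_{1-\lambda}f_2(X)|^2\le(C/\lambda)^j\qquad\text{for every }X.$$

Combining the two parts bounds the left side of (11) by $(CM^\beta)^j$, which proves the claim.

The entries of $\partial_Jf$ are integers, so their absolute values are at most their squares. Thus $M^{2\beta j}$ also bounds $\Gamma_j(f)$ and the $L_{16}(\ell_s)$ norm of the array $(\partial_Jf_\ell)_{|J|=j,\ \ell}$.

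*Step 3: the surrogate.* Put $Q=f-(\mathrm{Id}-V)^Df$. This is a combination of the functions $V^if$, $1\le i\le D$, with coefficients of total absolute value at most $2^D$. In particular, its degree is less than $d$.

By (10), $\|Q-f\|_2\le(16D^6d^{-\theta})^D\le D^{-D}$. By Step 1, $\|Q-f\|_{32}\le2^D$. Interpolating between these norms gives, for a constant $c_1>0$,

$$\|Q-f\|_{16}\le2^DD^{-D/15}\le M^{-c_1D}\le e^{-D}.$$

It remains to bound $\Gamma_j(Q)$, which vanishes for $j\ge d$. If $j<d$ and $j\le c_1D/2$, then

$$\Gamma_j(Q)\le\Gamma_j(f)+(CM)^jM^{-c_1D}\le M^{2\beta j}+1.$$

For $c_1D/2<j<d$, use the identity $\partial_JU_\zeta=\zeta^{j}U_\zeta\partial_J$ and the bound $|\zeta|\le1$ on $\mathcal D$. They show that $V$ does not increase the $L_{16}(\ell_s)$ norm of the array of $j$-th derivatives. Hölder's inequality over the at most $M^j$ sets $J$ then gives

$$\Gamma_j(Q)\le M^{(1-1/s)j}\,2^D\,M^{2\beta j}=2^DM^{3\beta j}\le M^{4\beta j}.\qquad\square$$

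### B.4. Proof of Lemma 4

Let $\tilde\partial_JQ(X)=(-1)^{|J\cap X|}\partial_JQ(X)$. Then $Q(X\triangle Y)=\sum_{J\subseteq Y}\tilde\partial_JQ(X)$ for every $Y$. Multilinearity and Möbius inversion give the product rule

$$\tilde\partial_J\Psi(Q_1,\dots,Q_w)=\sum_{J_1\cup\dots\cup J_w=J}\Psi(\tilde\partial_{J_1}Q_1,\dots,\tilde\partial_{J_w}Q_w).$$

Consequently, at every point,

$$\sum_{|J|=j}|\partial_J\Psi(Q_1,\dots,Q_w)|\le\prod_{i=1}^w\ \sum_{|J_i|\le j}|\partial_{J_i}Q_i|.$$

We have $|\hat F(J)|\le\mathbb E_q|\partial_JF|$ and $\|Q_i\|_{16}\le2$. For $j\ge1$, Hölder's inequality therefore yields

$$\sum_{|J|=j}|\hat F(J)|\le4\Big(2+\sum_{i=1}^jM^{4\beta i}\Big)^8\le M^{33\beta j}=M^{\delta j/2}.$$

The same sum is also at most $M^j\|F\|_2$. The degree of $F$ is at most $8M^\beta\le M^\delta$, so pseudorandomness applies to all of its terms. Using $\min(a,b)\le a^{\delta/4}b^{1-\delta/4}$, we obtain

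$$|\mathbb EF(S)-\mathbb E_qF|\le\sum_{j\ge1}\min\big(M^j\|F\|_2,\ M^{-\delta j/2}\big)\le\|F\|_2^{\delta/4}\sum_{j\ge1}M^{-\delta j/8}.$$

For large $M$, the last sum is at most $M^{-\delta/9}$. □
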